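# Uniqueness of the Squared-Range Landscape in Time-of-Arrival-Based Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

However many anchors are used, the squared-range least-squares objective on $\mathbb R^d$ has at most two wells (local minima that survive perturbation) and generically at most $2d+1$ critical points. We ask which other formulations, in which other media, have such a landscape. We allow any smooth Finsler medium in dimension $d\ge2$, and any continuous residual that vanishes exactly on the wavefront of a measurement and is a smooth defining function near it. In a homogeneous isotropic medium, the weighted squared-range objective is the only translation-invariant formulation that never has three wells. Every other one has three wells on instances with arbitrarily small noise, and at least $2d+3$ critical points if it is smooth away from the anchors. In a general medium, a formulation that never has three wells exists locally if and only if, in suitable coordinates, the signal has speed $c_0+c_1^Tx+c_2\|x\|^2$ relative to a flow that generates Möbius transformations. Every such formulation is locally a squared-range objective for virtual anchors, up to weights and one common positive factor. The unfavorable instances that we construct use clustered anchors.

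*Keywords:* source localization, time of arrival (TOA), critical points, local minima, moving media, sphere geometry

## 1. Introduction

In time-of-arrival localization, anchors $a_1,\dots,a_m\in\mathbb R^d$ record how long a signal from an unknown source takes to reach them. If the signal speed is constant, the times can be converted into ranges $r_1,\dots,r_m$. A popular estimate of the source is then a solution of

$$\min_x\ \sum_{i=1}^m\big(\|x-a_i\|^2-r_i^2\big)^2. \tag{LS}$$

Pun and So [12] proved that this objective almost surely has at most $2d+1$ critical points when the noise has a density. It also has at most one local minimizer that is not global [14]. Neither bound depends on $m$.

Problem (LS) rests on two choices. The equations $\|x-a_i\|=r_i$ are squared before they are fitted, and the medium is taken to be homogeneous and at rest. One might hope to keep the landscape while adopting a loss with better statistical properties, or while modeling refraction and currents. This leads to our question:

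> *Which formulations of time-of-arrival localization, in which media, have a landscape as simple as that of (LS)?*

We show that the bound on the number of local minima, or on the number of critical points, locally forces the problem to be (LS) in other coordinates, up to explicit factors. No algebraic structure is assumed.

### 1.1. Related Works

Beck, Stoica and Li [3] solved (LS) as a generalized trust region subproblem. Martínez [11] showed that a quadratic function on a sphere has at most one local non-global minimizer. Xia et al. [14] extended this to a class of quartics that contains (LS), and pointed out the penalty relation between the two problems. Pun and So [12] characterized global strong convexity of (LS) and counted its critical points. Larsson et al. [10] reduced weighted versions to an eigenvalue problem of order $2d+1$ and described the degenerate cases. All of these results pass from the algebraic form of the objective to its landscape. For the maximum-likelihood objective $\sum_i(\|x-a_i\|-r_i)^2$, multiple local minima are known from examples [4, 10]. We are not aware of an earlier converse that derives the form of the objective from its landscape.

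It is classical that a linear speed profile has spherical wavefronts, and localization in such a profile is studied in [13]. Propagation in a moving medium is a Zermelo navigation problem [2, 8]. The media in our classification propagate wavefronts by one-parameter groups of Lie sphere transformations. That group is classical [7]; the new point is that a count of local minima singles it out.

### 1.2. Our Contributions

- *Formulation Perspective:* In a homogeneous isotropic medium, a translation-invariant formulation in the sense of Definition 1 avoids three wells only if it is a weighted version of (LS) (see Theorem 1). This remains true when only instances with small noise are considered. For residuals that are smooth away from the anchors, a generic bound of $2d+2$ on the number of critical points gives the same conclusion.

- *Physical Perspective:* We classify locally all smooth Finsler media that admit such a formulation, in every dimension $d\ge2$, and we find the form of the residual (see Theorem 2). The list includes moving media whose flag curvature is not constant. For instance, a layered ocean with horizontal currents qualifies only when its sound speed is affine in depth and its current has no shear (see Corollary 2).

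- *Algorithmic Perspective:* In every medium on the list, an explicit ordinary differential equation converts each measurement into a virtual anchor and a virtual range. Solvers for (LS) then apply without any approximation of the travel times.

### 1.3. Notation

Throughout, $d\ge2$ and "smooth" means $C^\infty$. We write $B(x,r)$ for a closed Euclidean ball. A quadratic polynomial may have degree less than two, and it is called positive definite if its homogenization is.

## 2. Optimization Landscape

A *medium* on an open set $\Omega\subseteq\mathbb R^d$ assigns to each point $x$ a convex body $K(x)$ of signal velocities. The body contains $0$ in its interior, has a smooth boundary of positive curvature, and depends smoothly on $x$. In other words, a medium is a Finsler metric. A signal of speed $c(x)$ carried by a flow $W(x)$, with $\|W\|<c$, has $K(x)=B(W(x),c(x))$. Let $\mathcal H(x,p)=\max_{u\in K(x)}p^Tu$, and let $T(x,a)$ be the least travel time from $x$ to $a$.

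A *patch* is an open set $U$ in which any two points are joined by a unique geodesic of $U$, this geodesic being a fastest path and free of conjugate points. Every point lies in arbitrarily small patches, and $T$ is smooth on $U\times U$ off the diagonal [1]. In the *homogeneous medium* $K\equiv B(0,1)$, we take $U=\mathbb R^d$.

A *measurement* is a pair $\alpha=(a,\tau)\in U\times(0,\infty)$ for which $B_\alpha=\{x\in U:T(x,a)\le\tau\}$ is compact. Its *front* is $\Sigma_\alpha=\partial B_\alpha$. The measurements form an open set $\mathcal M$. We say that two measurements *cross* if their fronts meet transversally at some point, which is an open condition. We use three standard facts [1].

- **(G1)** For $\beta=(o,\rho)\in\mathcal M$, the map $p_\beta(x)=\nabla_aT(x,o)$ is a diffeomorphism from $\Sigma_\beta$ onto the boundary of the strictly convex body $\{p:\mathcal H(o,p)\le1\}$.
- **(G2)** For $x\ne a$, we have $\mathcal H(x,-\nabla_xT)=1$. The map from $a$ to the direction of $\nabla_xT(x,a)$ is open, and it takes every value at points $a$ arbitrarily close to $x$.
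- **(G3)** As $\tau\to0$, the set $(a-\Sigma_{(a,\tau)})/\tau$ converges to $\partial K(a)$.

**Definition 1.** A *formulation* on $U$ is a family of residuals

$$h_\alpha(x)=v_\alpha(x)\,\big(T(x,a)-\tau\big),\qquad \alpha=(a,\tau)\in\mathcal M,\ x\in U,$$

where $(x,\alpha)\mapsto v_\alpha(x)$ is positive, continuous, and smooth near the set $\{T(x,a)=\tau\}$. An *instance* is a list $\alpha_1,\dots,\alpha_m$ of measurements. Its *objective* is $\sum_ih_{\alpha_i}^2$, and its *noise* is $\inf_{x^\star\in U}\max_i|\tau_i-T(x^\star,a_i)|$.

This covers (LS), the maximum-likelihood objective, positive powers of the range, and the Huber and Cauchy losses. It also covers arbitrary positive smooth weights that depend on the measurement and on $x$.

Degenerate data can give (LS) a whole circle of minimizers, even in the plane [10, Figure 3]. We therefore count local minima in a stable way. A *well* of a continuous function $F$ is an open set $O$ with compact closure such that $\min_{\overline O}F<\min_{\partial O}F$. We say that $F$ *has $N$ wells* if it has $N$ wells with pairwise disjoint closures. Each well contains a local minimizer, and each strict local minimizer lies in arbitrarily small wells. Wells survive small locally uniform perturbations.

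**Definition 2.** A formulation is *tame* if, for some $\varepsilon>0$, at least one of the following holds.

- **(T1)** No instance with noise less than $\varepsilon$ has three wells.
- **(T2)** The residual is smooth on $\{x\ne a\}$ and, for every $m$, almost every instance with noise less than $\varepsilon$ has at most $2d+2$ critical points. A local extremum at an anchor counts as a critical point.

The model case is known [14]. We include a short proof.

**Proposition 1.** *The function $\sum_i\omega_i(\|x-a_i\|^2-r_i^2)^2$, with all $\omega_i>0$, never has three wells.*

*Proof.* Suppose that it does. By Sard's theorem, adding a small generic linear function produces a Morse function with three strict local minimizers. These lie on a line or on a circle. On a line the function is a quartic, and on a circle it is a trigonometric polynomial of degree at most two. Neither can have three strict local minimizers. ∎

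We close the section with two elementary tools.

**Lemma 1.** *Let $F$ and $g$ be continuous on a manifold $X$, and let $Z=\{g=0\}$. If $F|_Z$ has $N$ wells, then so does $F+Mg^2$ for all large $M$.*

*Suppose in addition that $Z$ is compact, that $F$ and $g$ are smooth near $Z$, and that $dg\neq0$ on $Z$. Then, for large $M$, each nondegenerate critical point of $F|_Z$ gives a nearby nondegenerate critical point of $F+Mg^2$. Each relatively compact component of $X\setminus Z$ contains one more critical point, namely a minimizer in a well of $-(F+Mg^2)$.*

*Proof.* Let $O$ be a well of $F|_Z$, and let $z\in O$ be a minimizer. The set $\{x\in\overline O:F(x)\le F(z)\}$ is a compact subset of $O$. Surround it by a relatively compact open set $O'\subseteq X$ with $\overline{O'}\cap Z\subseteq O$. For distinct wells, these sets can be chosen with disjoint closures. On the compact set $\partial O'\cap\{F\le F(z)\}$ we have $g\ne0$. Hence $O'$ is a well of $F+Mg^2$ for large $M$.

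The critical points of $F+Mg^2$ are the solutions of $dF+\zeta\,dg=0$, $g=\zeta/(2M)$. At $1/M=0$, this is the Lagrange system for $F|_Z$. The implicit function theorem continues each nondegenerate solution to a nondegenerate solution whose objective value stays bounded. On the other hand, the maximum of $F+Mg^2$ over a relatively compact component of $X\setminus Z$ tends to infinity, while its boundary values are fixed. ∎

**Lemma 2.** *Let $x_0\in\Sigma_\beta$, and let $\mathcal B$ be a neighborhood of $\beta$. Then $x_0$ has arbitrarily small neighborhoods $X$ with the following property: a function on $X$ that is constant on $X\cap\Sigma_{\beta'}$ for each $\beta'\in\mathcal B$ is constant.*

*Proof.* Let $o$ be the anchor of $\beta$. By (G2), there is an $o'$ arbitrarily close to $o$ such that $T(\cdot,o)$ and $T(\cdot,o')$ have independent gradients at $x_0$. Complete these two functions to a coordinate system, and let $X$ be a small box. The function then depends only on the first coordinate, and also only on the second. ∎

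## 3. Critical Points Along a Wavefront

Fix a formulation. For $\beta\in\mathcal M$, define two spaces of functions on $\Sigma_\beta$:

$$L_\beta=\{v_\beta\, l(p_\beta): l\text{ affine}\},\qquad E_\beta=\{v_\beta^2\,q(p_\beta): q\text{ quadratic}\}.$$

The products of pairs of elements of $L_\beta$ span $E_\beta$. On $\Sigma_\beta$ we have

$$\partial_\tau h_\beta=-v_\beta,\qquad \nabla_ah_\beta=v_\beta\,p_\beta. \tag{1}$$

Thus $L_\beta$ is spanned by the derivatives of the residual with respect to the measurement.

A *section* of $\Sigma_\beta$ is the preimage under $p_\beta$ of an affine subspace that meets the interior of the body in (G1). A *circle* is a section by a two-dimensional plane. For $d=2$, the only circle is the front itself.

The next result shows that a cluster of measurements can confine the problem to a circle and add any nonnegative quadratic there.

**Proposition 2.** *Let $C$ be a circle of $\Sigma_\beta$, and let*

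$$G=v_\beta^2\,q(p_\beta)+\sum_{j=1}^ns_jh_{\alpha_j}^2,$$

*where $q\ge0$ is a quadratic polynomial and all $s_j\ge0$. Suppose that $G|_C$ has $N$ wells. Then there is a nonempty open set of instances with $N$ wells, in which every measurement is as close as desired to one of $\beta,\alpha_1,\dots,\alpha_n$. If $N\ge3$ and the residual is smooth on $\{x\neq a\}$, these instances can be chosen to have at least $2d+3$ critical points as well.*

*Proof.* Choose sections $C=Z_1\subset\cdots\subset Z_{d-1}=\Sigma_\beta$ such that $Z_j$ is cut out of $Z_{j+1}$ by a function $g_j\in L_\beta$. Add the terms $M_jg_j^2$ one after another. This preserves the form of $G$, and by Lemma 1 it produces $N$ wells on $\Sigma_\beta$.

The polynomial $q$ is a sum of squares of affine functions. By (1), every element of $L_\beta$ is the $C^2$ limit on $\Sigma_\beta$ of $t^{-1}h_{\beta+t\eta}$ as $t\to0$, for some $\eta\in\mathbb R^{d+1}$. We may therefore replace $v_\beta^2q(p_\beta)$ by a sum of terms $t^{-2}h^2_{\beta+t\eta}$ without losing the wells. The resulting function is defined on $U$. By Lemma 1, adding $Mh_\beta^2$ gives $N$ wells in $U$.

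Now approximate the weights by rational numbers, clear denominators, and repeat each measurement according to its weight. This gives an instance with $N$ wells. All nearby instances, including those with distinct anchors in general position, also have $N$ wells.

For the last assertion, first move the anchors of the $\alpha_j$ off $\Sigma_\beta$. At each stage, add to $q$ a small generic positive definite polynomial. The differentials of the functions in $E_\beta$ span every cotangent space, so Sard's theorem makes the current function Morse on $Z_j$. On $C$, it then has at least six critical points. Each of the $d-2$ passages from $Z_j$ to $Z_{j+1}$ keeps the existing critical points and adds two maxima, by Lemma 1. The passage from $\Sigma_\beta$ to $U$ adds a maximum inside $B_\beta$. The total is at least $6+2(d-2)+1=2d+3$, and all these points survive small changes of the instance. ∎

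If $\alpha$ crosses $\beta$, we may place the source at a common point of the two fronts. The instances built from $\alpha$ and $\beta$ then have arbitrarily small noise. Hence every tame formulation has the following property.

> **(∗)** If $\alpha$ crosses $\beta$, $q\ge0$ and $s\ge0$, then $v_\beta^2q(p_\beta)+sh_\alpha^2$ does not have three wells on any circle of $\Sigma_\beta$.

**Proposition 3.** *Let the formulation be tame, and let $\beta\in\mathcal M$.*

1. *The hypersurface $p_\beta(\Sigma_\beta)$ is an ellipsoid.*
2. *On each circle of $\Sigma_\beta$, the constant $1$ agrees with an element of $E_\beta$.*
3. *If $\alpha$ crosses $\beta$, then $h_\alpha|_{\Sigma_\beta}\in L_\beta$.*

*Proof.* Identify a circle $C$ with a strictly convex closed curve in $\mathbb R^2$, and write $v=v_\beta$. Call six points $z_1,\dots,z_6$ in cyclic order *alternating* for a function if its values at $z_2,z_4,z_6$ are all smaller than its values at $z_1,z_3,z_5$. A function with six alternating points has three wells.

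Consider the compact set $\Gamma=\{v(z)(z,1):z\in C\}\subset\mathbb R^3$. By John's theorem [9], the centered ellipsoid of least volume that contains $\Gamma$ touches $\Gamma$ at points spanning $\mathbb R^3$. So there is a positive definite $q_*$ with $v^2q_*\le1$ on $C$, and equality holds at three or more points.

Suppose that the inequality is strict at a point $z_6$. Label three contact points $z_1,z_3,z_5$ in cyclic order after $z_6$, and insert points $z_2,z_4$ between them. No three of $z_1,\dots,z_5$ are collinear, so quadratic polynomials take arbitrary values at these five points. Choose $q'$ that vanishes at $z_1,z_3,z_5$ and is negative at $z_2,z_4$. For small $t>0$, the polynomial $q_*+tq'$ is positive definite, and the six points are alternating for $v^2(q_*+tq')$. This contradicts (∗). Hence $v^2q_*\equiv1$ on $C$, which proves assertion 2.

Now let $\alpha$ cross $\beta$, and let $E=E_\beta|_C$. We have just seen that $\dim E\ge5$. Suppose that $E+\mathbb Rh_\alpha^2$ has dimension at least six. Then its elements take arbitrary values at some six points of $C$. So it contains a function $G=v^2q+sh_\alpha^2$ whose signs alternate at these points. Replacing $G$ by $-G$ if necessary, we may assume that $s\ge0$. For small $t>0$, the function

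$$1+tG=v^2(q_*+tq)+ts\,h_\alpha^2$$

violates (∗). Therefore $\dim E=5$ and $h_\alpha^2|_C\in E$.

Since quadratic polynomials on $\mathbb R^2$ form a space of dimension six, $C$ lies on a conic and is an ellipse. A convex body all of whose plane sections through an interior point are ellipses is an ellipsoid [6, §16]. This proves assertion 1.

For assertion 3, identify $\Sigma_\beta$ with the unit sphere by an affine image of $p_\beta$, and put $k=h_\alpha/v$. On every circle, $k^2$ is a trigonometric polynomial of degree at most two. Suppose that $k$ takes both signs on a circle. Then $k^2$ has two distinct zeros there, each of even order, and this exhausts its zeros. So $k^2=l^2$ for an affine function $l$ vanishing at these two points. As $k$ takes both signs, $k=\pm l$ on the circle.

Let $u_0$ be a point of transversal intersection of the two fronts, so that $k(u_0)=0$ and $dk_{u_0}\ne0$. For every unit tangent vector $e$ with $dk_{u_0}(e)\ne0$, the preceding paragraph gives

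$$k(u_0\cos\theta+e\sin\theta)=\tfrac12k(-u_0)(1-\cos\theta)+dk_{u_0}(e)\sin\theta .$$

These vectors $e$ are dense, so the identity holds for all $e$. Its right-hand side is an affine function on the sphere. ∎

For a tame formulation, $L_\beta$ and $E_\beta$ are thus the affine and the quadratic functions on a round sphere, multiplied by $v_\beta$ and $v_\beta^2$ respectively. In particular,

$$\dim L_\beta=d+1,\qquad \dim E_\beta=\tbinom{d+2}{2}-1. \tag{2}$$

Let $l_1,l_2\in L_\beta$ each take both signs. We record two consequences.

- **(S1)** An element of $L_\beta$ that vanishes on $\{l_1=0\}$ is a constant multiple of $l_1$. An element of $E_\beta$ that vanishes there belongs to $l_1L_\beta$.
- **(S2)** Suppose that $l_2$ does not vanish identically on any component of $\{l_1=0\}$. Then an element of $E_\beta$ that vanishes on $\{l_1l_2=0\}$ is a constant multiple of $l_1l_2$.

For the second part of (S1), restrict the quadratic polynomial to the hyperplane of $l_1$, where it is a multiple of the equation of the sphere, and subtract that multiple. For (S2), write the element as $l_2g$ with $g\in L_\beta$. Then $g$ vanishes on a dense subset of $\{l_1=0\}$.

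## 4. Homogeneous Media

In the homogeneous medium, we write a measurement as $(a,r)$. A formulation is *translation-invariant* if $h_{(a,r)}(x)$ depends only on $x-a$ and $r$.

**Theorem 1.** *A translation-invariant formulation in the homogeneous medium on $\mathbb R^d$ is tame if and only if*

$$h_{(a,r)}(x)=\omega(r)\,\big(\|x-a\|^2-r^2\big)$$

*for some positive function $\omega$. In that case, no instance has three wells, whatever its noise.*

The main step is stated more generally, because it is needed again in Section 5.

**Lemma 3.** *Consider a tame formulation in any medium. Suppose that, in some coordinates, $U'\subseteq U$ is an open ball or all of $\mathbb R^d$. Suppose also that $\alpha\mapsto\Sigma_\alpha=\partial B(b_\alpha,r_\alpha)$ is a diffeomorphism from the measurements with $B_\alpha\subset U'$ onto the set of spheres in $U'$. Then there are positive continuous functions $\omega$ and $\lambda$ such that, for these measurements and all $x\in U'$,*

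$$h_\alpha(x)=\omega(\alpha)\,\lambda(x)\,\big(\|x-b_\alpha\|^2-r_\alpha^2\big). \tag{3}$$

*Proof.* Put $P_\alpha(x)=\|x-b_\alpha\|^2-r_\alpha^2$. Near the front, $h_\alpha$ and $P_\alpha$ are smooth defining functions of the same hypersurface. So $h_\alpha=\mu_\alpha P_\alpha$, where $\mu$ is positive and jointly continuous. Differentiating in $(b,r)$ and using (1), we see that $L_\beta$ consists of the affine functions of $x$ multiplied by $\mu_\beta$.

Let $\alpha$ cross $\beta$. The polynomial $P_\alpha$ agrees with an affine function on $\Sigma_\beta$, so both $h_\alpha$ and $\mu_\beta P_\alpha$ belong to $L_\beta$. They have the same zeros. By (S1), the ratio $\mu_\alpha/\mu_\beta$ is constant on $\Sigma_\beta$. Consequently, $\mu_{\alpha'}/\mu_\alpha$ is constant on every front in $U'$ that crosses both $\alpha$ and $\alpha'$.

For any $x$ and $\alpha$, some sphere in $U'$ passes through $x$ and crosses $\alpha$. This is clear if $x\in\Sigma_\alpha$. Otherwise, take a sphere in $U'$ through $x$ and a point on the other side of $\Sigma_\alpha$. Such a sphere exists because any two points of a ball lie on a sphere contained in that ball, as the Poincaré model shows.

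Since crossing is an open condition, Lemma 2 gives a neighborhood of $x$ on which $\mu_{\alpha'}/\mu_\alpha$ is constant for all $\alpha'$ near $\alpha$. So $\log\mu$ is locally the sum of a function of $x$ and a function of $\alpha$. Both $U'$ and its set of spheres are path-connected. Subdividing a product of two paths shows that the decomposition is global. ∎

*Proof of Theorem 1.* Sufficiency follows from Proposition 1.

For necessity, apply Lemma 3 with $U'=\mathbb R^d$. Translation invariance implies that $\lambda(x+y)/\lambda(x)$ does not depend on $x$. Hence $\lambda(x)=\lambda(0)e^{k^Tx}$ for some vector $k$. By assertion 2 of Proposition 3, the function $\lambda^{-2}$ is a trigonometric polynomial on every circle. This forces $k=0$. Translation invariance then shows that $\omega$ does not depend on $a$. ∎

The hypothesis of translation invariance cannot be dropped. For $\lambda(x)=(1+\|x\|^2)^{-1}$, stereographic projection turns the objective into a quadratic function on a sphere. The argument of Proposition 1 shows that it never has three wells.

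When large noise is allowed, the same construction shows how the number of wells grows with the complexity of the loss.

**Proposition 4.** *In the homogeneous medium, let $h_{(a,r)}(x)^2=\ell(\|x-a\|,r)$, and let $n\ge2$. If $\ell(t,r)$ is a polynomial of degree at most $n$ in $t^2$ for every $r$, then no instance has more than $(2n-1)^d$ wells. Otherwise, some instance has $n+1$ wells.*

*Proof.* For the upper bound, add a small generic linear function and apply Bézout's theorem to the gradient.

For the lower bound, fix $r$ and a circle $C$ of radius $\rho$, parametrized by the angle $\theta$. An anchor on $C$ at angle $\varphi$ with range $r$ contributes $G(\theta-\varphi)$, where $G(\theta)=\ell(2\rho|\sin(\theta/2)|,r)$. Suppose that the $j$-th Fourier coefficient of the even function $G$ is nonzero for some $j>n$. Then

$$\int_0^{2\pi}(1+\cos j\varphi)\,G(\theta-\varphi)\,d\varphi=A+A'\cos j\theta,\qquad A'\ne0.$$

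A fine Riemann sum has $j$ wells on $C$, and Proposition 2 applies. If there is no such $j$, then $G$ is a polynomial of degree at most $n$ in $\cos\theta$. This makes $\ell(t,r)$ a polynomial of degree at most $n$ in $t^2$ on $[0,2\rho]$. Since $\rho$ and $r$ are arbitrary, the result follows. ∎

In particular, the maximum-likelihood objective and its Huber and Cauchy versions can have arbitrarily many wells.

## 5. Inhomogeneous and Moving Media

We say that a medium is in *spherical form* if $K(x)=B(W(x),c(x))$ with

$$c(x)=c_0+c_1^Tx+c_2\|x\|^2,\qquad W(x)=w_0+\sigma x+Ax+2(k^Tx)x-\|x\|^2k, \tag{4}$$

where $c_0,c_2,\sigma\in\mathbb R$, $c_1,w_0,k\in\mathbb R^d$ and $A^T=-A$. The fields $W$ in (4) are exactly the generators of Möbius transformations.

**Theorem 2.** *Let $U$ be a patch of a medium in dimension $d\ge2$.*

1. *If a formulation on $U$ is tame, then every point of $U$ has a neighborhood $U'$ with smooth coordinates in which the medium is in spherical form. In these coordinates, the fronts with $B_\alpha\subset U'$ are round spheres, and their residuals have the form (3) on $U'$.*

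2. *If the medium is in spherical form on $U$, then the front of $\alpha=(a,\tau)$ is the sphere with center $b_\alpha=b(\tau)$ and radius $r_\alpha=r(\tau)$, where*

$$\dot b=r\nabla c(b)-W(b)-r^2k,\qquad \dot r=c(b)-(\sigma+2k^Tb)\,r+c_2r^2,\qquad (b,r)(0)=(a,0). \tag{5}$$

*The residuals $\|x-b_\alpha\|^2-r_\alpha^2$ then define a formulation in which no instance has three wells.*

The proof uses two lemmas, which are proved after it. The first contains the main difficulty.

**Lemma 4.** *If a formulation on $U$ is tame, then every point of $U$ has a neighborhood $U_0$ with smooth coordinates in which every front with $B_\alpha\subset U_0$ is a round sphere.*

**Lemma 5.** *Suppose that, in some coordinates on a connected open set, all sufficiently small fronts are round spheres. Then the medium is in spherical form in these coordinates.*

*Proof of Theorem 2.* We begin with assertion 2. For a unit vector $\nu$, expanding (4) about $b$ gives

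$$c(b+r\nu)-W(b+r\nu)^T\nu=\big[c(b)-(\sigma+2k^Tb)r+c_2r^2\big]+\big[r\nabla c(b)-W(b)-r^2k\big]^T\nu .$$

Along a solution of (5), the right-hand side equals $\dot r+\dot b^T\nu$. So the balls $B(b,r)$ expand from the point $a$ with outward normal speed $c-W^T\nu>0$, for as long as they stay in $U$.

Let $\widetilde T(x)$ be the time at which their boundary passes $x$. Then $\mathcal H(x,-\nabla\widetilde T)=1$. No signal path decreases $\widetilde T$ at a rate greater than one, and the paths with velocity $W-c\nu$ decrease it at rate exactly one. Hence $\widetilde T=T(\cdot,a)$, and $B(b(\tau),r(\tau))=B_{(a,\tau)}$. When $(a,\tau)\in\mathcal M$, the balls remain in a compact subset of $U$, so the solution exists up to time $\tau$. The function $\|x-b_\alpha\|^2-r_\alpha^2$ is a smooth defining function of the front and has the sign of $T(x,a)-\tau$. It is therefore a residual in the sense of Definition 1, and Proposition 1 applies.

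For assertion 1, Lemmas 4 and 5 give coordinates in which the medium is in spherical form on a patch around the given point $x_0$. At $(b,r)=(x_0,0)$ we have $\dot r=c(x_0)>0$. Thus the map $(a,\tau)\mapsto(b,r)$ defined by (5) is a local diffeomorphism at $(x_0,0)$. By running (5) backward, we see that every small sphere near $x_0$ is the front of exactly one measurement. Lemma 3 now applies to a small ball $U'$ around $x_0$. ∎

*Proof of Lemma 4.* Fix $x_0\in U$. We embed a neighborhood of $x_0$ in a quadric so that fronts become hyperplane sections.

*Step 1: Four reference fronts.* By (G2), there are measurements $\alpha_0,\dots,\alpha_3$ whose fronts pass through $x_0$ with distinct tangent hyperplanes. They cross pairwise. We abbreviate their fronts, residuals and spaces to $\Sigma_i$, $h_i$, $L_i$ and $E_i$.

Change $\tau_1$ slightly so that $x_0\notin\Sigma_1$. The set $\Sigma_1\cap\Sigma_3$ is a hyperplane section of $\Sigma_3$, so it has at most two components. Next, change $\tau_2$ slightly so that $x_0\notin\Sigma_2$ and $h_2$ does not vanish identically on any of these components.

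Choose neighborhoods $\mathcal A$ of $\alpha_0$ and $\mathcal B$ of $\alpha_3$ on which all the crossings and this last condition persist. Choose a neighborhood $U_0$ of $x_0$ as in Lemma 2 for $\mathcal B$. By taking $\mathcal A$ and $U_0$ small, we may assume that:

- $U_0$ avoids $\Sigma_1\cup\Sigma_2$ and the anchor $a_0$ of $\alpha_0$;
- the residual is smooth on $U_0\times\mathcal A$;
- every point of $U_0$ lies on the front of some $(a_0,\tau)\in\mathcal A$.

*Step 2: Two dimension counts.* Let $\mathcal V$ be the span of $\{h_\alpha:\alpha\in\mathcal A\}$, and let $\mathcal V^2$ be the span of their pairwise products. Let $V$ and $V^2$ be the restrictions of these spaces to $U_0$. By Proposition 3, the elements of $\mathcal V$ restrict into $L_\beta$, and those of $\mathcal V^2$ into $E_\beta$, for every $\beta\in\mathcal B\cup\{\alpha_1,\alpha_2\}$.

Suppose that $f\in\mathcal V$ vanishes on $\Sigma_1$. By (S1), it is a constant multiple of $h_1$ on each front of $\mathcal B$. By Lemma 2, the ratio $f/h_1$ is constant on $U_0$. So $f|_{U_0}$ is determined by $f|_{\Sigma_1}$ and $f(x_0)$, and (2) gives

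$$\dim V\le d+2. \tag{6}$$

Now suppose that $f\in\mathcal V^2$ vanishes on $\Sigma_1$. By (S1), we have $f|_{\Sigma_2}\in h_1L_2$. If this restriction also vanishes, then (S2) and Lemma 2 show that $f/(h_1h_2)$ is constant on $U_0$. Hence

$$\dim V^2\le\Big[\tbinom{d+2}{2}-1\Big]+(d+1)+1=\tbinom{d+3}{2}-1. \tag{7}$$

*Step 3: The embedding.* Let $\alpha\in\mathcal A$ have a front that meets $U_0$. The $d+2$ functions $h_\alpha,\partial_\tau h_\alpha,\partial_{a_1}h_\alpha,\dots,\partial_{a_d}h_\alpha$ lie in $V$, since $V$ is finite-dimensional. Here $a_1,\dots,a_d$ denote the coordinates of the anchor.

These functions are linearly independent on every open subset of $U_0$ that meets $\Sigma_\alpha$. Indeed, the last $d+1$ are independent on any open piece of $\Sigma_\alpha$, by (1) and (G1), while the first vanishes there and is not identically zero. Together with (6), this has three consequences:

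- $\dim V=d+2$;
- no nonzero element of $V$ vanishes on an open set;
- the residuals of the measurements in any neighborhood of $\alpha$ in $\mathcal A$ already span $V$.

At $\alpha=\alpha_0$, define

$$\Psi=-\frac{(h_\alpha,\ \nabla_ah_\alpha)}{\partial_\tau h_\alpha},$$

a smooth map from a neighborhood of $x_0$ to $\mathbb R^{d+1}$. Its first coordinate is a defining function of $\Sigma_0$, and its other coordinates restrict to $p_{\alpha_0}$ on $\Sigma_0$. So $\Psi$ is an immersion at $x_0$. After shrinking $U_0$, it is an embedding onto a hypersurface $S\subset\mathbb R^{d+1}$.

The elements of $V$ are the affine functions of $\Psi$, multiplied by $\partial_\tau h_{\alpha_0}$. In particular, no open piece of $S$ lies in a hyperplane. Quadratic polynomials on $\mathbb R^{d+1}$ form a space of dimension $\binom{d+3}{2}$. By (7), some nonzero quadratic polynomial $Q$ vanishes on $S$.

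*Step 4: Fronts are hyperplane sections.* Let $B_\gamma\subset U_0$. The function $T(\cdot,a_0)$ has no critical point in $B_\gamma$, so it is not constant on $\Sigma_\gamma$. Hence some $(a_0,\tau)\in\mathcal A$ crosses $\gamma$, and so do all nearby measurements. Their residuals span $V$. By Proposition 3, we get $V|_{\Sigma_\gamma}\subseteq L_\gamma$. Since $\dim L_\gamma<\dim V$, the set $\Psi(\Sigma_\gamma)$ lies in a hyperplane $\Pi_\gamma$.

*Step 5: The quadric is projectively a sphere.* No open piece of $S$ lies in a hyperplane. Therefore $Q$ is not a product of affine functions, and $S$ contains a regular point $\Psi(a)$ of the quadric $\mathcal Q=\{Q=0\}$. Near this point, $S$ is open in $\mathcal Q$.

Let $\gamma=(a,\tau)$ with $\tau$ small. The set $\mathcal Q\cap\Pi_\gamma$ is a proper quadric of $\Pi_\gamma$, and it contains the compact smooth hypersurface $\Psi(\Sigma_\gamma)$. It is therefore an ellipsoid.

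Suppose that $\mathcal Q$ contains a line through $\Psi(a)$. The set $\Psi(B_\gamma)$ is a compact neighborhood of $\Psi(a)$ in $\mathcal Q$, so the line meets its boundary $\Psi(\Sigma_\gamma)$ at least twice. The line then lies in $\Pi_\gamma$, and hence in an ellipsoid, which is impossible.

So $\mathcal Q$ has a regular point that lies on no line of $\mathcal Q$. In projective coordinates adapted to this point, its equation is $X_0X_{d+1}+Q'(X_1,\dots,X_d)=0$ with $Q'$ definite. A projective transformation thus maps $\mathcal Q$ into the unit sphere of $\mathbb R^{d+1}$. Composing with a stereographic projection gives smooth coordinates near $x_0$. By Step 4, each front in this neighborhood lies in a sphere or a hyperplane. Being a compact hypersurface, it is a sphere. ∎

*Proof of Lemma 5.* By (G3), each $K(a)$ is a ball. We write $K(a)=B(W(a),c(a))$, where $c$ and $W$ are smooth.

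Let $b$ and $r$ be the center and radius of $\Sigma_{(a,\tau)}$. They are smooth in $\tau>0$, and $(b,r)\to(a,0)$ as $\tau\to0$. By (G2), the front moves with normal speed $c-W^T\nu$. That is,

$$c(b+r\nu)-W(b+r\nu)^T\nu=\dot r+\dot b^T\nu\qquad\text{for all unit vectors }\nu .$$

Average this identity over $\pm\nu$ and expand in $r$. We find that

$$c(b)-r\,\nu^TDW(b)\nu+\frac{r^2}{2}\,\nu^T\nabla^2c(b)\nu-\frac{r^3}{6}\,\nu^TD^3W(b)[\nu,\nu,\nu]+O(r^4) \tag{8}$$

does not depend on $\nu$.

Compare two values of $\nu$, divide by $r$, and let $\tau\to0$. This shows that $\nu^TDW(a)\nu$ is independent of $\nu$, at every point $a$. The term of order $r$ can therefore be removed from (8). Repeating the argument twice gives the same conclusion for $\nu^T\nabla^2c\,\nu$, and then for $\nu^TD^3W[\nu,\nu,\nu]$.

The condition on $c$ says that $\nabla^2c$ is a scalar matrix. For $i\neq j$ we have $\partial_j\partial_i^2c=\partial_i(\partial_i\partial_jc)=0$, so the scalar is constant. This gives the formula for $c$ in (4).

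The condition on $DW$ is the conformal Killing equation. For $d\ge3$, its solutions are exactly the fields in (4), by the infinitesimal form of Liouville's theorem. For $d=2$, it says that $W$ is holomorphic. The third condition then says that $\operatorname{Re}(W'''\nu^2)$ does not depend on the unit complex number $\nu$. Hence $W'''=0$, and the complex quadratic polynomials are exactly the planar fields in (4). ∎

Two special cases can be stated without a change of coordinates.

**Corollary 1.** *Let $\Omega$ be connected, and suppose that $K(x)=-K(x)$ for all $x$. Then every point lies in a patch with a tame formulation if and only if the medium is a Riemannian metric of constant sectional curvature.*

*Proof.* Symmetry of $K$ forces $W=0$ in (4). The metric $\|dx\|^2/c^2$ then has constant curvature $4c_0c_2-\|c_1\|^2$. Conversely, a metric of constant curvature $\kappa$ has local coordinates in which $c=1+\kappa\|x\|^2/4$. ∎

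**Corollary 2.** *Let $d\ge3$, let $\Omega$ be connected, and let $K(x)=B(W(x),c(x))$. Then every point lies in a patch with a tame formulation if and only if $c$ and $W$ have the form (4) in the given coordinates. In particular, suppose that $c$ and $W$ depend only on depth and that $W$ is horizontal. Then the condition holds exactly when $c$ is affine and $W$ is constant.*

*Proof.* Sufficiency is assertion 2 of Theorem 2. For necessity, the differential of the coordinate change in assertion 1 maps a ball to a ball at every point. So the change is conformal, and by Liouville's theorem [5] it is a Möbius transformation. Small fronts are therefore round in the given coordinates, and Lemma 5 applies.

If $c$ depends only on depth, then $c_2=0$. A horizontal conformal Killing field that depends only on depth has zero vertical derivative. ∎

**Example 1.** Let $c(x)=gx_3$ with $g>0$, and let $W=w_0$ be a horizontal current. On the region $gx_3>\|w_0\|$, system (5) gives

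$$b_\alpha=a-\tau w_0+a_3(\cosh g\tau-1)e_3,\qquad r_\alpha=a_3\sinh g\tau,$$

where $a_3$ is the third coordinate of the anchor. Localization becomes problem (LS) for these virtual anchors and ranges, so the methods of [3, 10, 12] apply. By Corollary 2, no tame formulation exists near any point where the current has nonzero vertical shear.

**Example 2.** Let $c=1$ and $W(x)=2(k^Tx)x-\|x\|^2k$ near the origin, with $k\ne0$. This medium is in spherical form. A Zermelo metric has constant flag curvature only if its flow is an infinitesimal homothety [2], which this $W$ is not. Thus the conclusion of Corollary 1 does not extend to moving media.

## 6. Conclusion

We proved a converse to the known landscape results for squared-range localization. In a homogeneous medium, weighted (LS) is the only tame translation-invariant formulation. In a general smooth medium, a tame formulation exists locally exactly when the medium can be put in spherical form, and its residuals are then given locally by (3).

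The results have three limitations. The classification of media is local. We have not determined which factors $\lambda$ in (3) give tame formulations. Finally, our unfavorable instances use clustered anchors, and their noise is small in absolute terms but not relative to the size of the cluster. Other formulations may therefore behave well for a fixed array or for exact data, and characterizing them remains open.
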